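# NORM CONVERGENCE OF ESTIMATORS FOR THE $L_1$-MEDIAN IN A SEPARABLE BANACH SPACE, UNDER CONDITIONS ON THE SUPPORT

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $X$ take values in a separable Banach space $E$ and have an $L_1$-median $\alpha_0$, at distance $\rho$ from the support of its law. Let $\beta_n$ be approximate $L_1$-medians of probability measures converging weakly to this law. We prove that
$$\limsup_n\|\beta_n-\alpha_0\|\le 2\rho$$
in two situations. In the first, $E$ is a dual space and the median is unique. In the second, $E$ is arbitrary and the support is connected by almost everywhere differentiable Lipschitz paths, for instance convex. In both, the best sample point converges to $\alpha_0$ in norm if and only if $\rho=0$. No Kadec–Klee property is required. A more general inequality covers arbitrary supports. The constant 2 is optimal, and when $\rho>0$ the empirical median may fail to converge in norm, even for a strictly convex equivalent norm on $\ell_2$.

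*AMS subject classification*: 62G05; 62G20; 60B11; 46B20.

*Key-words and phrases*: $L_1$-median, norm consistency, medoid, support of a measure, Kadec–Klee property.

## 1. Introduction

Throughout, $(E,\|\cdot\|)$ is a real separable Banach space and $X$ is an $E$-valued Borel random variable with law $\mu$. The function
$$\varphi(\alpha)=\mathbb E\big[\|X-\alpha\|-\|X\|\big],\qquad \alpha\in E,$$
is finite, convex and 1-Lipschitz, whatever the tails of $X$. Its minimizers are the $L_1$-medians of $X$, called medians below. They exist in reflexive spaces (Valadier (1984)) and in duals of separable spaces (Kemperman (1987)). There is at most one if the norm is strictly convex and no line carries $\mu$ (Kemperman (1987), Theorem 2.17).

Cadre (2001) considered a separable dual space, a law with a unique median $\alpha_0$, and any sequence $\mu_n$ converging weakly to $\mu$. He proved that the medians of $\mu_n$ converge to $\alpha_0$ in the weak* topology. He obtained the same conclusion for the best point of a sample, now called the medoid, when $\alpha_0$ belongs to the support of $\mu$.

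Convergence in norm has since been reached by restricting the geometry of $E$. Chakraborty and Chaudhuri (2014) treat Hilbert spaces and a class containing $L_p$, $1<p<\infty$. Romon (2022) treats a class containing all separable uniformly convex spaces. The most general result we know is that of Jaffe (2024), for metric spaces with a notion of weak convergence. In a Banach space with its weak or weak* convergence, it requires compact balls and the Kadec–Klee property.

We show that both requirements can be replaced by conditions on the support. On the real line, a law supported by an interval has a unique and stable median. The same turns out to hold in every separable Banach space, provided the support is connected by sufficiently regular paths and contains a median. Duality, strict convexity and the Kadec–Klee property play no role, and uniqueness becomes a conclusion. Under Cadre's own hypotheses, we add a sharp norm bound to the first part of his theorem, and we replace weak* by norm convergence in the second. Outside dual spaces, the existence of a median remains an assumption, except in Corollary 1. We give no rates.

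Section 2 contains the hypotheses, the two convergence theorems, and a third theorem on their sharpness. The proofs occupy Section 3. Section 4 applies the results to the uniform norm, and to dual spaces when the median lies outside the support.

## 2. Notations, hypotheses and main results

Let $S$ be the support of $\mu$. We fix a median $\alpha_0\in E$ and put
$$\rho=\inf_{x\in S}\|x-\alpha_0\|.$$
Let $\{\mu_n,n\ge1\}$ be probability measures on $E$ converging weakly to $\mu$, and let
$$\varphi_n(\alpha)=\int(\|x-\alpha\|-\|x\|)\,\mu_n(dx).$$
The empirical measures of an i.i.d. sample qualify with probability 1 (w.p. 1), by Dudley (1989), Theorem 11.4.1.

**Definition of the two approximating sequences**

The first is any sequence $\{\beta_n,n\ge1\}$ such that $\varphi_n(\beta_n)-\inf_E\varphi_n\to0$. Such sequences always exist. We call $\beta_n$ an *exact* median of $\mu_n$ if it minimizes $\varphi_n$.

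For the second, take independent copies $X_1,X_2,\dots$ of $X$, and let $X_{T_n}$ minimize $\varphi_n$ over $\{X_1,\dots,X_n\}$.

**Definition of the hypotheses**

A *regular path* is a Lipschitz map $\gamma:[0,1]\to E$ which is differentiable almost everywhere. Piecewise $C^1$ paths are regular. So are all Lipschitz paths when $E$ has the Radon–Nikodým property.

We call $S$ *regularly connected* if it has a dense subset any two points of which are joined by a regular path lying in $S$. Examples are closed convex sets, closures of connected open sets, and closures of ranges of $C^1$ maps defined on a Banach space.

We use either of the following hypotheses, the first being that of Cadre (2001).

**(H1)** $E$ is the dual of a Banach space, and $\alpha_0$ is the only median.

**(H2)** $S$ is regularly connected.

**Theorem 1** *Assume (H1) or (H2). Then:*

*i) $\|x-\beta_n\|\to\|x-\alpha_0\|$ for every $x\in S$, and*
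$$\limsup_n\|\beta_n-\alpha_0\|\le2\rho .$$
*If $\rho=0$, then $\alpha_0$ is the only median and $\beta_n\to\alpha_0$ in norm. Under (H1), $\beta_n\to\alpha_0$ weak\* for every value of $\rho$;*

*ii) w.p. 1, $\|X_{T_n}-\alpha_0\|\to0$ if and only if $\rho=0$.*

To handle arbitrary supports, define the *shadow* $\Sigma$ of $S$ as the closure of
$$\{\alpha_0+\lambda(x-\alpha_0):\ x\in S,\ \lambda\ge1\}.$$
It contains $S$. For $x\in E$, let
$$\ell(x)=\inf_\gamma\int_0^1\|\gamma'(t)\|\,\mathbf 1_{\{\gamma(t)\notin\Sigma\}}\,dt,$$
where $\gamma$ runs over the regular paths from $\alpha_0$ to $x$. Thus $\ell(x)$ is the distance from $\alpha_0$ to $x$ when travel inside $\Sigma$ is free. Appending a segment to a path shows that $\ell$ is 1-Lipschitz.

**Theorem 2** *Let $E$ be any separable Banach space, and $\alpha_0$ any median of $X$. The number $c=\limsup_n\|\beta_n-\alpha_0\|$ is finite and satisfies*
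$$c\le 2\,\mathbb E\big[\min(c,\ell(X))\big].$$
*If $P(\ell(X)=0)>1/2$, then $\alpha_0$ is the only median, $\beta_n\to\alpha_0$ in norm, and w.p. 1 $X_{T_n}\to\alpha_0$ in norm.*

**Theorem 3**

*i) Assume that $\alpha_0$ is the only median and that $\rho>0$. The norm of $E$ extends to a Banach space norm on $E\times\ell_2$, which is a dual norm if $E$ is a dual space, and for which $(\alpha_0,0)$ is the only median of $(X,0)$. On this space, some sequence of measures converging weakly to the law of $(X,0)$ has exact medians at distance $\rho$ from $(\alpha_0,0)$.*

*ii) For some equivalent norm on $\ell_2$, there are a law satisfying (H1) and (H2) with $\rho=1$, and measures $\mu_n$ converging weakly to it, with exact medians at distance 2 from $\alpha_0$.*

*iii) For some strictly convex equivalent norm on $\ell_2$, there is a bounded law satisfying (H1) and (H2) such that, w.p. 1, for all $n\ge5$, every exact median of the empirical measure is at distance at least 1 from $\alpha_0$.*

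*iv) On $c_0$, there is a law with a unique median $\alpha_0$, with $\rho=0$ and $P(\ell(X)=0)=1/2$, such that w.p. 1 no sequence of exact medians of the empirical measures converges weakly to $\alpha_0$.*

**Remark 1** Suppose that the median is unique and that (H1) or (H2) holds. By Theorems 1 i) and 3 i), the worst asymptotic error of $\beta_n$ lies between $\rho$ and $2\rho$. Here the worst case is taken over all sequences $\mu_n$, and over all ambient spaces in which these assumptions persist with the same median. Hence $\rho=0$ is necessary and sufficient for norm convergence regardless of the ambient space.

**Remark 2** If $\alpha_0$ is an interior point of $S$, then $\Sigma=E$ and $\ell=0$, so Theorem 2 gives norm convergence. If a closed convex set $C\subset S$ has mass $p>1/2$, then $\ell\le \mathrm{dist}(\alpha_0,C)$ on $C$. Therefore
$$c\le\frac{2p}{2p-1}\,\mathrm{dist}(\alpha_0,C),$$
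however the remaining mass is distributed. Minsker (2015) met the same constant when locating a median near a ball that carries most of the mass. Here $C$ may be unbounded.

**Remark 3** Differentiability cannot be omitted from the definition of a regular path. In $L_1(\mathbb R/\mathbb Z)$, let $X$ be the indicator of $[\Theta,\Theta+1/2)$, with $\Theta$ uniform. Then $\varphi(\alpha)=\frac12\int(|\alpha|+|1-\alpha|-1)$. The support is a closed Lipschitz curve, and each of its points is a median.

**Remark 4** Cadre (2001) states the equivalence of Theorem 1 ii) for weak* convergence. In that form the "only if" part fails.

In $\ell_2$, with its usual basis $(e_k)$, let $r_k=1+1/k$, and let $X=\pm r_ke_k$ with probability $2^{-k-1}$ each. The only median is 0, and $\rho=1$. With $h(r)=\sum_j2^{-j}\big((r_j^2+r^2)^{1/2}-r_j\big)$, we have
$$\varphi(\pm r_ke_k)=h(r_k)-2^{-k}(\sqrt2-1)r_k .$$
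These values tend to $h(1)$. They exceed $h(1)$, because $h'\ge5^{-1/2}>\sqrt2-1$ on $[1,\infty)$ and $2^{-k}r_k\le1/k$. So $\varphi$ has no minimum on $S$. It follows that w.p. 1 each atom equals $X_{T_n}$ for finitely many $n$ only, and $X_{T_n}\to0$ weakly.

## 3. Proofs

A sequence $(b_n)$ in $E$ is called *minimizing* if it is bounded and $\varphi(b_n)\to\varphi(\alpha_0)$. Lemma 1 adapts Lemmas 1 and 2 of Cadre (2001).

**Lemma 1** *The sequence $(\beta_n)$ is minimizing. If $\rho=0$, so is $(X_{T_n})$, w.p. 1.*

**Proof** Let $\pi_n$ be the supremum of $|\int f\,d(\mu_n-\mu)|$ over the 1-Lipschitz functions $f$ with $|f|\le1$. Then $\pi_n\to0$ (Dudley (1989), Theorem 11.3.3). The function $x\mapsto\|x-\alpha\|-\|x\|$ is 2-Lipschitz and bounded by $\|\alpha\|$, so
$$|\varphi_n(\alpha)-\varphi(\alpha)|\le(2+\|\alpha\|)\pi_n.\tag{1}$$
Choose $r$ with $P(\|X\|>r)\le1/4$. The same function is at least $\|\alpha\|-2r$ when $\|x\|\le r$, and at least $-\|\alpha\|$ everywhere. Hence
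$$\varphi(\alpha)\ge\|\alpha\|/2-2r.\tag{2}$$
By (1) and (2), $\varphi_n(\alpha)\ge\|\alpha\|/4-2r-1/2$ as soon as $\pi_n\le1/4$. Consequently, any sequence with $\limsup_n\varphi_n(b_n)\le\varphi(\alpha_0)$ is bounded, and then minimizing by (1).

This applies to $(\beta_n)$, since $\inf_E\varphi_n\le\varphi_n(\alpha_0)\to\varphi(\alpha_0)$. Next, $\limsup_n\varphi_n(X_{T_n})\le\varphi(X_k)$ for every $k$. If $\rho=0$, then w.p. 1 $\inf_k\|X_k-\alpha_0\|=0$, and so $\inf_k\varphi(X_k)=\varphi(\alpha_0)$. □

Let $(b_n)$ be minimizing. By separability and a diagonal argument, each of its subsequences has a further subsequence along which the limits
$$Q(x)=\lim_n\|x-b_n\|,\qquad M(x)=\lim_n\Big\|x-\frac{\alpha_0+b_n}2\Big\|$$
exist for all $x\in E$. We work along such a subsequence and put
$$R(x)=\|x-\alpha_0\|,\qquad\sigma=Q-R.$$
The functions $Q,M,R$ are 1-Lipschitz. The triangle inequality and dominated convergence give
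$$|\sigma|\le\sigma(\alpha_0)=\lim_n\|b_n-\alpha_0\|,\qquad\int\sigma\,d\mu=0.\tag{3}$$

**Lemma 2** *We have $R+Q=2M$ on $\Sigma$.*

**Proof** The function $D=R+Q-2M$ is continuous and non-negative. By dominated convergence and the minimality of $\alpha_0$,
$$\int D\,d\mu=\lim_n\Big(\varphi(\alpha_0)+\varphi(b_n)-2\varphi\Big(\frac{\alpha_0+b_n}2\Big)\Big)\le0 .$$
So $D=0$ on $S$.

Now write $u_n=b_n-\alpha_0$ and $D_n(w)=\|w\|+\|w-u_n\|-\|2w-u_n\|$, so that $D_n(w)\to D(\alpha_0+w)$. For $\lambda\ge1$, the identity
$$(2\lambda-1)(2w-u_n)=(2\lambda w-u_n)+(2\lambda-2)(w-u_n)$$
yields
$$\|2\lambda w-u_n\|\ge(2\lambda-1)\|w\|+\|w-u_n\|-(2\lambda-1)D_n(w).$$
On the other hand,
$$\|\lambda w\|+\|\lambda w-u_n\|\le(2\lambda-1)\|w\|+\|w-u_n\|.$$
Subtracting, $D_n(\lambda w)\le(2\lambda-1)D_n(w)$. Hence $D$ vanishes at $\alpha_0+\lambda(x-\alpha_0)$ for all $x\in S$ and $\lambda\ge1$, and on $\Sigma$ by continuity. □

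The next lemma is the key step. It is in the spirit of the envelope theorems of optimization (see Milgrom and Segal (2002)).

**Lemma 3** *For every regular path $\gamma$,*
$$|\sigma(\gamma(1))-\sigma(\gamma(0))|\le2\int_0^1\|\gamma'(t)\|\,\mathbf 1_{\{\gamma(t)\notin\Sigma\}}\,dt .$$

**Proof** The real functions $f=R\circ\gamma$ and $g=Q\circ\gamma$ are Lipschitz. At almost every $t\in(0,1)$, the three maps $f,g,\gamma$ are differentiable. Fix such a $t$, and put $x=\gamma(t)$ and $v=\gamma'(t)$. Clearly $|g'(t)-f'(t)|\le2\|v\|$.

Suppose that $x\in\Sigma$. For every real $h$,
$$2\Big\|x-\frac{\alpha_0+b_n}2\Big\|\le\|x+hv-\alpha_0\|+\|x-hv-b_n\|.$$
Let $n\to\infty$ and use Lemma 2. Since $\gamma(t\pm h)=x\pm hv+o(h)$ as $h\to0$, we obtain
$$f(t)+g(t)=2M(x)\le R(x+hv)+Q(x-hv)=f(t+h)+g(t-h)+o(h).$$
Thus $h\,(f'(t)-g'(t))+o(h)\ge0$ for both signs of $h$, which forces $f'(t)=g'(t)$. Integrating the derivative of $\sigma\circ\gamma=g-f$ gives the result. □

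**Proof of Theorem 1** Let $(b_n)$ be minimizing. We claim that $\sigma=0$ on $S$, for every subsequence as above.

Under (H2), Lemma 3 shows that $\sigma$ is constant on a dense subset of $S$, hence on $S$. The constant is 0 by (3).

Under (H1), the predual is separable, so we may pass to a further subsequence converging weak* to some $a\in E$. By weak* lower semicontinuity of the norm, $\|x-a\|\le Q(x)$ for all $x$. Therefore
$$\varphi(a)\le\int(Q(x)-\|x\|)\,\mu(dx)=\varphi(\alpha_0).$$
Hence $a=\alpha_0$ and $\sigma\ge0$. A continuous non-negative function with zero integral vanishes on $S$, which proves the claim. We have also shown that the whole sequence converges weak* to $\alpha_0$. (This step combines Cadre's compactness argument with the kind of convergence of distances to which Jaffe (2024) applies the Kadec–Klee property.)

In both cases it follows that $\|x-b_n\|\to\|x-\alpha_0\|$ for all $x\in S$, along the whole sequence. Thus
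$$\limsup_n\|b_n-\alpha_0\|\le\lim_n\|b_n-x\|+\|x-\alpha_0\|=2\|x-\alpha_0\|,\qquad x\in S,$$
and the infimum over $x$ gives the bound $2\rho$.

By Lemma 1, this applies to $(\beta_n)$, and w.p. 1 to $(X_{T_n})$ when $\rho=0$. It also applies to a constant sequence equal to any median, which gives uniqueness when $\rho=0$. Finally, w.p. 1 all the $X_k$ lie in $S$, so $\|X_{T_n}-\alpha_0\|\ge\rho$ for all $n$. This proves the "only if" part of ii). □

**Proof of Theorem 2** Let $(b_n)$ be minimizing, and choose the subsequence so that $\sigma(\alpha_0)=c:=\limsup_n\|b_n-\alpha_0\|$. Lemma 3 gives $\sigma(x)\ge c-2\ell(x)$, and (3) gives $\sigma(x)\ge-c$. Hence
$$0=\int\sigma\,d\mu\ge c-2\,\mathbb E\big[\min(c,\ell(X))\big].$$
If $P(\ell(X)=0)>1/2$, then $c\le2c\,P(\ell(X)>0)$ forces $c=0$. In that case every minimizing sequence converges in norm to $\alpha_0$, and there is no other median.

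The set $\Sigma$ does not meet the open ball with centre $\alpha_0$ and radius $\rho$, so $\ell\ge\rho$ on $S$. The condition $P(\ell(X)=0)>1/2$ therefore implies $\rho=0$. Lemma 1 now gives all the assertions. □

**Proof of Theorem 3** We write $|\cdot|$ for the Euclidean norms of $\mathbb R^2$ and $\ell_2$, and $Ky=(2^{-k}y_k)_{k\ge1}$ for $y\in\ell_2$. In i) and ii) we use the following observation, familiar from Ekeland's variational principle. If
$$\varphi(\alpha)+\varepsilon\|\alpha-b\|\ge\varphi(b)\quad\text{for all }\alpha,\tag{4}$$
then $b$ is an exact median of $(\mu+\varepsilon\delta_b)/(1+\varepsilon)$. These measures converge to $\mu$ in total variation as $\varepsilon\to0$, uniformly in $b$.

i) Put
$$\|(x,y)\|=\max(\|x\|+|Ky|,\ |y|).$$
This norm extends that of $E$ and is equivalent to the product norm. If $E$ is a dual space, it is weak* lower semicontinuous, hence a dual norm.

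Let $\tilde\varphi$ be the function associated with $(X,0)$. Then $\tilde\varphi(a,y)\ge\varphi(a)+|Ky|$, with equality if $y=0$. So $(\alpha_0,0)$ is the only median.

The point $\beta_n=(\alpha_0,\rho e_n)$ is at distance $\rho$ from $(\alpha_0,0)$. For $x\in S$, its distance to $(x,0)$ is $\|x-\alpha_0\|+2^{-n}\rho$. Therefore, for all $(a,y)$,
$$\tilde\varphi(a,y)+2^{-n}\|(a,y)-\beta_n\|\ge\varphi(\alpha_0)+2^{-n}(|y_n|+|y_n-\rho|)\ge\tilde\varphi(\beta_n).$$
This is (4) with $\varepsilon=2^{-n}$.

ii) On $\mathbb R^2\times\ell_2$, which is isomorphic to $\ell_2$, consider the equivalent norm
$$\|(v,y)\|=\max\Big(|v|+|Ky|,\ \sup_k|v_1+y_k|,\ \tfrac12|y|\Big).$$
Let $X=(V,0)$, where $V=2(1+\cos\Theta)^{-1}(\cos\Theta,\sin\Theta)$ and $\Theta$ is uniform on $(-\pi,\pi)$. The support of $V$ is the parabola $|v|=2-v_1$, on which the minimum of $|v|$ is 1.

We have $|V-t|-|V|\ge-\langle t,V/|V|\rangle$, and the inequality is almost surely strict if $t\ne0$. Since $\mathbb E[V/|V|]=0$, it follows that $\varphi(t,y)\ge|Ky|$, strictly if $t\neq0$. So 0 is the only median, $\rho=1$, and (H1) and (H2) hold.

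Let $\beta_n=(0,2e_n)$, so that $\|\beta_n\|=2$. On the parabola, $|v_1-2|=|v|\ge1$. Hence $\|(v,0)-\beta_n\|=|v|+2^{1-n}$ there, and $\varphi(\beta_n)=2^{1-n}$. Finally,
$$\varphi(t,y)+2^{1-n}\|(t,y)-\beta_n\|\ge2^{-n}(|y_n|+|y_n-2|)\ge\varphi(\beta_n),$$
which is (4) with $\varepsilon=2^{1-n}$.

iii) Let $(d_k)_{k\ge1}$ be dense in the unit circle of $\mathbb R^2$. For $z=(v,y)\in\mathbb R^2\times\ell_2$, put $z_k=\langle v,d_k\rangle+y_k$ and
$$N_1(z)=\sum_k2^{-k}|z_k|,\qquad N_2(z)=\Big(\sum_k16^{-k}z_k^2\Big)^{1/2},$$
$$\|z\|=\max(N_1(z),|y|)+N_2(z).$$
The number $\kappa=\min_{|v|=1}N_1(v,0)$ is positive, and
$$\kappa|v|\le N_1(z)+|y|\le2\|z\|.\tag{5}$$
So $\|\cdot\|$ is equivalent to the Hilbert norm. If all the $z_k$ vanish, then $\langle v,d_k\rangle\to0$, which gives $v=0$ and then $y=0$. Thus $N_2$ is a norm derived from an inner product, and $\|\cdot\|$ is strictly convex.

Let $X=(V,0)$, with $V$ uniform on the circle $\Gamma$ of centre 0 and radius $3/\kappa$. By symmetry and convexity, 0 is a median. It is the only one by Kemperman's theorem, so (H1) and (H2) hold.

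Write $X_i=(V_i,0)$. W.p. 1, the $V_i$ are distinct, and no three chords whose endpoints are six different $V_i$ pass through a common point of the open disc. Indeed, given five of the endpoints, at most one position of the sixth makes the chords concurrent. We work on this event.

Suppose that $n\ge5$ and that $\beta=(t,y)$ is an exact empirical median with $\|\beta\|<1$. By (5), $t$ lies in the open disc. For $\|\alpha\|<1$ we have $N_1(X_i-\alpha)>2$, while the $\ell_2$-component of $X_i-\alpha$ has norm less than 1. So, near $\beta$,
$$\|X_i-\alpha\|=N_1(X_i-\alpha)+N_2(X_i-\alpha).$$
Let $m_k$ be the number of indices $i\le n$ with $\langle V_i-t,d_k\rangle>y_k$. Moving $\beta$ by $s(0,e_k)$, with $s>0$ small, changes $\sum_{i\le n}\|X_i-\beta\|$ by at most
$$s\,\big(2^{-k}(n-2m_k)+n4^{-k}\big).$$
This must be non-negative. Since $n-2m_k$ is an integer, $m_k\le n/2$ whenever $2^k>n$. Now $y_k\to0$, and every unit vector is the limit of a subsequence of $(d_k)$. Hence each open half-plane whose boundary passes through $t$ contains at most $n/2$ of the points $V_1,\dots,V_n$.

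Suppose that a line through $t$ contained exactly one of these points. One of its two open sides would contain at least $(n-1)/2$ others. A small rotation about $t$ would then produce an open half-plane with at least $(n+1)/2$ points, which is impossible. So $V_1,\dots,V_n$ are grouped in pairs on chords of $\Gamma$ through $t$. As $n\ge5$, there are at least three such chords, a contradiction.

iv) Let $P(X=0)=1/2$ and $P(X=2e_j)=2^{-j-1}$ for $j\ge1$. For $a=(a_j)\in c_0\setminus\{0\}$, the inequality $\|2e_j-a\|\ge2-a_j$ gives
$$\varphi(a)\ge\frac12\Big(\|a\|-\sum_j2^{-j}a_j\Big)>0 .$$
So 0 is the only median, and $\rho=0$. Exact empirical medians exist, because each sample lies in the range of a finite rank projection of norm one.

Let $p_0$ and $p_j$ be the empirical frequencies of $0$ and $2e_j$ among $X_1,\dots,X_n$, and let $\eta=1-2p_0$. The sequence $n\eta$ is a simple symmetric random walk, $\eta\to0$, and $p_1\to1/4$. So w.p. 1 we have $0<\eta\le p_1$ for infinitely many $n$. Fix such an $n$.

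At the indicator of $\{j\ge1:p_j>0\}$, the function $\varphi_n$ equals $-\eta$. An exact median $a$ therefore satisfies
$$-\eta\ge\varphi_n(a)\ge p_0\|a\|-\sum_{j\ge1}p_ja_j\ge-\eta\|a\|+p_1(\|a\|-a_1).$$
Thus $0\le p_1(\|a\|-a_1)\le\eta(\|a\|-1)$. This gives first $\|a\|\ge1$, and then $a_1\ge1$ because $\eta\le p_1$. Weak convergence to 0 is excluded.

Finally, $P(\ell(X)=0)\ge P(X=0)=1/2$, and strict inequality would contradict Theorem 2. □

## 4. Applications

### 4.1 The case $E=C(T)$: medians for the uniform norm

Let $(T,d)$ be a compact metric space, and give $C(T)$ the uniform norm. For infinite $T$, this space is not a dual and lacks the Kadec–Klee property, so the convergence results recalled in Section 1 do not apply.

Under (H2), Theorem 1 applies as soon as a median exists. For instance, a law with full support either has no median, or has exactly one, to which both sequences converge uniformly (w.p. 1 for the second). In the next result, existence is proved as well.

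For $L>0$ and $0<A\le\infty$, let $H$ be the set of $L$-Lipschitz functions on $T$ with $\|x\|\le A$. Hölder classes are covered by replacing $d$ with $d^{\,s}$, $0<s<1$.

**Corollary 1** *Assume that the support of $X$ is $H$. Then $X$ has exactly one median $\alpha_0$ in $C(T)$, and $\alpha_0\in H$. Moreover, $\beta_n\to\alpha_0$ uniformly on $T$, and w.p. 1 $X_{T_n}\to\alpha_0$ uniformly on $T$.*

**Proof** For $\alpha\in C(T)$, define, in the manner of McShane's extension formula,
$$\alpha'(t)=\sup_{x\in H}\big(x(t)-\|x-\alpha\|\big).$$
For every $x\in H$,
$$x-\|x-\alpha\|\le\alpha'\le\alpha\le x+\|x-\alpha\| .$$
So $\alpha'$ is finite and $L$-Lipschitz, and $\|x-\alpha'\|\le\|x-\alpha\|$. Truncating $\alpha'$ to $[-A,A]$ produces an element of $H$ without increasing these distances. Hence $\inf_E\varphi=\inf_H\varphi$.

By (2) and Ascoli's theorem, this infimum is attained at some $\alpha_0\in H$. Since $H$ is convex, Theorem 1 applies under (H2), with $\rho=0$. □

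The $\beta_n$ are not required to lie in $H$, or in any compact set.

### 4.2 The case of a dual space and a median outside the support

In a dual space, call $w$ a *Kadec–Klee point* if $w_n\to w$ weak* and $\|w_n\|\to\|w\|$ together imply $\|w_n-w\|\to0$. For a unique median, the first condition below recovers the known result for spaces with the weak* Kadec–Klee property, and shows that one such point is enough. The second condition does not involve the norm.

**Corollary 2** *Assume (H1). Then $\beta_n\to\alpha_0$ in norm if one of the following conditions holds:*

*i) $x-\alpha_0$ is a Kadec–Klee point for some $x\in S$;*

*ii) $S$ meets every line through $\alpha_0$.*

**Proof** By Theorem 1, $x-\beta_n\to x-\alpha_0$ weak* and $\|x-\beta_n\|\to\|x-\alpha_0\|$ for all $x\in S$. This settles i).

For ii), we may assume that $E$ is infinite dimensional. All real multiples of a Kadec–Klee point, including 0, are Kadec–Klee points. So it suffices to find a non-zero one, which we do by a classical category argument (see Namioka (1967)).

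The unit ball $B$ is weak* compact. For each $m\ge1$, it is covered by countably many closed balls of radius $1/m$, and these are weak* closed. By Baire's theorem, the union $U_m$ of the relative weak* interiors of their traces on $B$ is dense and open in $B$, and there exists $w\in\bigcap_mU_m$. The identity map of $B$ is weak*-to-norm continuous at $w$.

Each relative weak* neighbourhood of $w$ contains a point at distance $1-\|w\|$ from $w$, because $E$ is infinite dimensional. Hence $\|w\|=1$. If $w_n\to w$ weak* and $\|w_n\|\to1$, then $w_n/\|w_n\|\to w$ weak* within $B$, and therefore in norm. So $w$ is a Kadec–Klee point. □

Condition ii) holds, for example, when $S$ contains the boundary of a bounded neighbourhood of $\alpha_0$.
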